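# Optimal Accuracy of Schemes with Errors for Zero Points of Maximal Monotone Operators in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the resolvents $(J+rA)^{-1}J$, $0<r\le1$, of a maximal monotone operator can be evaluated only up to an unknown error of size $\delta$, measured through the duality mapping $J$. We study the smallest residual that deterministic schemes of any fixed finite length can guarantee for all operators with a zero point in the unit ball. Let $\Omega\subset\mathbb R^d$ be bounded and open, with $d\ge2$. In $W_0^{1,p}(\Omega)$, as $\delta\to0$, this residual is proved to be of exact order $\delta^{2(p-1)/p}$ if $1<p<2$, and of order $\delta$ up to a power of $\log(1/\delta)$ if $2\le p<\infty$.

**Keywords** maximal monotone operator; Lyapunov functional; nonsummable errors; Sobolev space; lower bound.

**MR(2020) Subject Classification** 47H05; 47J25; 65Y20

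## 1. Introduction and preliminaries

Proximal schemes for zero points of maximal monotone operators are built from resolvents, which can usually be computed only approximately. The classical convergence theorems ask for summable errors [2], or for an exact point of the graph at every step [3, 4]. Errors which are merely bounded have been studied in Hilbert spaces by Zaslavski [5] and by Le, Mordukhovich and Théra [6].

Elliptic problems lead instead to the spaces $W^{1,p}$. With this motivation, Wei and Zhou [1] studied a projection scheme in Banach spaces in which the resolvent value $y_n$ is replaced by a point $u_n$ with $Ju_n=\beta_nJy_n+(1-\beta_n)Je_n$. Their errors need not be summable. However, their half-spaces are built from $e_n$ and $\beta_n$, so the error has to be known, and $J$ and $J^{-1}$ are assumed to be weakly sequentially continuous.

We ask what can be achieved when one knows only that $\|Ju_n-Jy_n\|\le\delta$. Let $\varepsilon_E(\delta)$ be the best worst-case residual of deterministic schemes with resolvent parameters at most $1$ (Definition 1.2). For $E=W_0^{1,p}(\Omega)$, $d\ge2$ and small $\delta$, we will prove that

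$$\varepsilon_E(\delta)\asymp\delta^{2(p-1)/p}\quad(1<p<2),\qquad\quad \delta/4\le\varepsilon_E(\delta)\le\delta\,(\log(1/\delta))^{C}\quad(2\le p<\infty).$$

Thus errors are necessarily amplified by a power of $1/\delta$ exactly when $p<2$, however many steps are allowed. To our knowledge, neither this loss nor the threshold $p=2$ was known. No weak continuity of $J$ is used.

The main point is the lower bound. We construct functions with thin, almost flat layers, along which a flux can be reversed while $J$ changes by at most $\delta$. These hidden fluxes let a monotone operator imitate a Lipschitz mapping without approximate fixed points. The argument uses the retraction theorem of Benyamini and Sternfeld [7] and the resisting oracle method of Nemirovsky and Yudin [8]. The upper bounds adapt the accumulated regularization of Allen-Zhu [9] and of Lan, Ouyang and Zhang [10].

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, and $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. A monotone operator $A\subset E\times E^*$ is maximal if and only if $R(J+rA)=E^*$ for all $r>0$. We write $B(c,\rho)$ for a closed ball and $N_D$ for the normal cone of a convex set $D$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

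We put $q=p/(p-1)$ and $\psi(a)=|a|^{p-2}a$ for $a\in\mathbb R^d$. On a closed subspace of $L^p(\Omega;\mathbb R^d)$,
$$\langle Jx,k\rangle=\|x\|^{2-p}\int_\Omega\psi(x)\cdot k.$$
The space $W_0^{1,p}(\Omega)$ carries the norm $\|\nabla y\|_p$ and is identified with such a subspace by $y\mapsto\nabla y$.

**Definition 1.1** *The resolvent of a maximal monotone operator $A$ is $Q_r^A=(J+rA)^{-1}J$. The Lyapunov functional is $\varphi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$. The generalized projection $Q_Dx$ is the minimizer of $\varphi(\cdot,x)$ on a nonempty closed convex set $D$.*

**Definition 1.2** *A scheme of length $N$ is any deterministic rule which, for $n=1,\dots,N$, chooses $x_n\in E$ and $r_n\in(0,1]$ as a function of the earlier answers $u_1,\dots,u_{n-1}\in E$. The answers are $\delta$-admissible for $A$ if*
$$\|Ju_n-Jy_n\|\le\delta,\qquad y_n=Q^A_{r_n}x_n\qquad(1\le n\le N).$$
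*We define*
$$\varepsilon_E(\delta)=\inf\ \sup\ \min_{n\le N}\operatorname{dist}(0,Ay_n).$$
*The infimum is over all $N$ and all schemes of length $N$. The supremum is over all maximal monotone $A$ with a zero point in $B(0,1)$ and all $\delta$-admissible answers.*

Some upper bound on $r_n$ is needed, since a single resolvent with parameter $r$ has residual $O(1/r)$. Our upper bounds use $r_n=1$ and estimate the element $Jx_n-Jy_n$ of $Ay_n$, which the scheme observes up to $\delta$.

**Lemma 1.1**[4] *For all $x,y,z\in E$ we have $\varphi(x,y)\ge(\|x\|-\|y\|)^2$ and*
$$\varphi(z,x)=\varphi(z,y)+\varphi(y,x)+2\langle Jx-Jy,y-z\rangle.\tag{1.1}$$
*Moreover, $\varphi(z,Q_Dx)\le\varphi(z,x)$ for $z\in D$, and $\varphi(z,Q_r^Ax)+\varphi(Q_r^Ax,x)\le\varphi(z,x)$ for $z\in A^{-1}0$.*

**Lemma 1.2**[11] *Let $A$ be maximal monotone, let $h:E\to\mathbb R$ be continuous and convex, and let $D$ be a closed ball whose interior meets the domain of $A$. Then $A+\partial h+N_D$ is maximal monotone and has a zero point.*

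**Lemma 1.3**[12, 13] *Suppose that $E^*$ has modulus of smoothness of power type $s$ and modulus of convexity of power type $t$, where $1<s\le2\le t<\infty$. Then on each bounded subset of $E$,*
$$\|x-y\|^{s/(s-1)}+\|Jx-Jy\|^t\lesssim\varphi(x,y).$$
*Closed subspaces of $L^p(\Omega;\mathbb R^d)$ satisfy the hypothesis with $s=\min\{2,q\}$ and $t=\max\{2,q\}$.*

**Lemma 1.4**[7] *There is a Lipschitz mapping $R$ from $\ell_2$ to its unit sphere such that $R(a)=a/\|a\|$ for $\|a\|\ge1/2$. In particular, $\langle R(a),a\rangle\ge-1/2$ for all $a$.*

The last lemma is the usual estimate for mirror descent [8].

**Lemma 1.5** *Given $\rho,\epsilon>0$, there are $\gamma>0$ and an integer $T$ with the following property. Let $D\subset B(0,\rho)$ be closed and convex, $x_1\in D$, and $x_{i+1}=Q_DJ^{-1}(Jx_i-\gamma w_i)$ with arbitrary $\|w_i\|\le\rho$. Then*
$$\frac1T\sum_{i=1}^T\langle w_i,x_i-a\rangle\le\epsilon\qquad\text{for all }a\in D.$$

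**Proof** Put $\tilde x_i=J^{-1}(Jx_i-\gamma w_i)$. Lemma 1.1 gives $2\gamma\langle w_i,\tilde x_i-a\rangle\le\varphi(a,x_i)-\varphi(a,x_{i+1})$. Choose $\gamma$ so small that always $\rho\|\tilde x_i-x_i\|\le\epsilon/2$, take $T\ge4\rho^2/(\gamma\epsilon)$, and sum. □

## 2. Main results

In the upper bounds, $A$ is maximal monotone with a zero point in $B(0,1)$, and the answers are $\delta$-admissible.

Let $E$ be as in Lemma 1.3. Fix an integer $m\ge1$, and put $l=\lceil3t\rceil$ and $\lambda_k=2^{k-m-1}$. Our first scheme has stages $k=1,\dots,m$, and stage $k$ consists of $l/\lambda_k$ steps:

$$\begin{cases}u_0=0,\quad b_1=0,\\ Jx_n=(1-\lambda_k)Ju_{n-1}+\lambda_kb_k,\quad r_n=1,&n\text{ in stage }k,\\ w_k=\text{the last answer }u_n\text{ of stage }k,\\ b_{k+1}=\frac12(b_k+Jw_k).\end{cases}\tag{2.1}$$

Its length is $N=l(2^{m+1}-2)$.

**Theorem 2.1** *Suppose that $E$ satisfies the hypothesis of Lemma 1.3 with $s<t$, and that $\delta\le2^{-m}$. Then scheme (2.1) gives*
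$$\|Jx_N-Jy_N\|\le C\,(N^{-1}+\delta^{s/t}),$$
*where $C$ depends only on $E$, $s$ and $t$.*

**Proof** Let $z_k$ be the point for which $v_k:=\lambda_k(b_k-Jz_k)\in Az_k$. Put $w_0=0$, $\Delta_0=1$ and $\Delta_k=\varphi(z_k,w_k)$. We proceed in three steps.

Step 1. A recursion for $\Delta_k$.

The monotone operator $A+\lambda_k(J-b_k)$ takes the value $0$ at $z_k$ and the value $\lambda_k(Jw_k-Jz_{k+1})$ at $z_{k+1}$. By (1.1),
$$\varphi(z_k,z_{k+1})+\varphi(z_{k+1},w_k)\le\Delta_k.\tag{2.2}$$
Lemma 1.1 also gives $\|z_1\|^2=\varphi(z_1,w_0)\le\Delta_0$.

For $n$ in stage $k$, monotonicity gives $\langle(1-\lambda_k)Ju_{n-1}+\lambda_kJz_k-Jy_n,\,y_n-z_k\rangle\ge0$. Hence, by (1.1),
$$\varphi(z_k,y_n)\le(1-\lambda_k)\varphi(z_k,u_{n-1}),\qquad \varphi(z_k,u_n)\le\varphi(z_k,y_n)+2\delta\|u_n-z_k\|.$$
Suppose that a number $B_k\ge0$ satisfies, throughout the stage,
$$2\delta\|u_n-z_k\|\le\tfrac12\lambda_k\big(\varphi(z_k,u_n)+B_k\big).\tag{2.3}$$
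Then $(1-\lambda_k/2)(\varphi(z_k,u_n)-B_k)\le(1-\lambda_k)(\varphi(z_k,u_{n-1})-B_k)$. Since $e^{-l/2}\le4^{-t}$, we obtain
$$\varphi(z_k,u_n),\ \varphi(z_k,y_n)\le\Delta_{k-1}+B_k,\qquad\Delta_k\le4^{-t}\Delta_{k-1}+B_k.\tag{2.4}$$

Step 2. The points $z_k,u_n,y_n$ are bounded by an absolute constant.

Let $Z=1+\max_k\|z_k\|$. We have $\|u_n-z_k\|\le2\|z_k\|+\varphi(z_k,u_n)^{1/2}$ and $\delta/\lambda_k\le2^{1-k}$, so (2.3) holds with $B_k=16Z2^{-k}$. Then (2.4) gives $\sum_k\Delta_k^{1/2}\lesssim Z^{1/2}$. By (2.2), $\|z_{k+1}\|\le\|z_k\|+\Delta_k^{1/2}$. Thus $Z\le2+CZ^{1/2}$, and the claim follows from (2.4).

Step 3. The residual.

By Lemma 1.3 and Young's inequality, (2.3) now holds with $B_k=C(\delta/\lambda_k)^s$. The numbers $a_k=\lambda_k\Delta_k^{1/t}$ therefore satisfy
$$a_k\le\tfrac12a_{k-1}+C\delta^{s/t}\lambda_k^{1-s/t}.$$
As $s<t$, it follows that $\sum_{k=0}^ma_k\lesssim2^{-m}+\delta^{s/t}$. Next, $\|v_1\|\le2^{-m}$, and by (2.2),
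$$\|v_{k+1}-v_k\|=\lambda_k\|(Jz_k-Jz_{k+1})+(Jw_k-Jz_{k+1})\|\lesssim a_k.$$
Finally, $Jx_N-Jy_N-v_m=\frac12(Ju_{N-1}-Jz_m)+(Jz_m-Jy_N)$ has norm $\lesssim a_{m-1}+\delta^{s/t}$, by (2.4). Adding these estimates proves the theorem. □

**Remark 2.1** The term $N^{-1}$ has the same order as the rate of Kim's accelerated method [14], which uses exact resolvents in Hilbert space. In $W_0^{1,p}(\Omega)$ with $p<2$, the error term is $\delta^{2/q}$. We show next that no scheme improves it when $d\ge2$.

Until the end of the proof of Theorem 2.2, we assume $1<p<2$ and $d\ge2$, and constants depend only on $p$ and $d$. Let $\eta>0$ be small. Consider the ball and the thin shell
$$B=\{\omega\in\mathbb R^d:|\omega|<4\},\qquad S=\{\omega:\big||\omega|-2\big|<\eta^{2-p}\}.$$
Note that $\eta^p|S|\asymp\eta^2$. We use three functions on $B$:

- $g_0$ is the radial Lipschitz function which vanishes on $\partial B$, with radial derivative $0$ on $S$ and $-1/2$ elsewhere;
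- $g_1(\omega)=\max\{0,\eta^{2-p}-\big||\omega|-2\big|\}$;
- $\theta(\omega)=\chi(|\omega|)\omega_1/|\omega|$, where $\chi\in C_c^\infty(1,3)$ is fixed and equals $1$ on $[3/2,5/2]$.

For real $|X|\le1$ and $|f|\le2$, put
$$y_{X,f}=g_0+\eta(2+X)g_1+\eta f\theta,\qquad W(X,f)=\frac1{|B|}\int_B|\nabla y_{X,f}|^p.$$

**Lemma 2.1** *For small $\eta$, the function $W$ is smooth and even in $f$, and the following hold uniformly in $X$ and $f$.*

(i) *$1\lesssim W\le1$, $|W_X|\lesssim\eta^2$, and both eigenvalues of the Hessian of $W$ are $\asymp\eta^2$.*

(ii) *If $f\ge0$, then $W_f\asymp\eta^2f$ and $-W_{Xf}\asymp\eta^2f$.*

(iii) *For every $h\in W^{1,p}(B)$,*
$$\Big|\int_B\big(\psi(\nabla y_{X,f})-\psi(\nabla y_{X,-f})\big)\cdot\nabla h\Big|\lesssim\eta\|\nabla h\|_{L^p(B)}.$$

**Proof** Evenness follows from the reflection $\omega_1\mapsto-\omega_1$. Outside $S$, the gradient of $y_{X,f}$ does not depend on $X$ and has length in $[1/4,1]$. On $S$, $\nabla g_1$ is a radial unit vector and $\nabla\theta$ is tangent to spheres, so
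$$|\nabla y_{X,f}|^2=\eta^2P,\qquad P=(2+X)^2+f^2|\nabla\theta|^2\asymp1.$$
The Hessian of $|a|^p$ is comparable to $|a|^{p-2}I$, and $\int_S|\nabla\theta|^2\asymp|S|$ because $d\ge2$. This gives (i). The estimate of $W_f$ follows from (i) and $W_f(X,0)=0$. The rest of (ii) follows from
$$W_{Xf}=\frac{p(p-2)\eta^p}{|B|}\int_S(2+X)f|\nabla\theta|^2P^{p/2-2}.$$

In (iii), the difference of the fluxes is $O(\eta)$ outside $S$. On $S$ it equals $2\eta^{p-1}V$, where $V=P^{p/2-1}f\nabla\theta$ is tangent to $\partial S$ and has uniformly bounded divergence. Let $\bar h$ be the mean of $h$ on $B$. Integrate by parts, and apply the trace and Poincaré inequalities on the spheres contained in $S$:
$$\Big|\int_SV\cdot\nabla h\Big|\lesssim\int_S|h-\bar h|\lesssim\eta^{2-p}\|\nabla h\|_{L^1(B)}.$$
Since $\eta^{p-1}\eta^{2-p}=\eta$, (iii) follows. □

We give $\mathbb R^M$ the inner product $(X,X')=M^{-1}\sum_kX_kX_k'$, and write $|\cdot|$ for the resulting norms on $\mathbb R^M$ and $\mathbb R^M\times\mathbb R^M$. Numbers also denote constant vectors, and products of vectors are taken coordinatewise. Let
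$$K=\Big\{X\in[-1,1]^M:\sum_kX_k=0\Big\}.$$

**Lemma 2.2** *There is an absolute constant $L_0$ with the following property. Let $M=2^j$ with $j\ge2I$. If points $X^1,\dots,X^I\in K$ are presented one at a time, one can assign to each, before seeing the next, a point $T^i\in K$ so that*
$$|T^i-T^{i'}|\le L_0|X^i-X^{i'}|,\qquad|X^i-T^i|\ge1/16.$$

**Proof** Regard vectors as functions on $\{-1,1\}^j$. Let $V$ be the span of the $j$ coordinate functions, and let $P$ be the orthogonal projection onto $V$. We maintain a linear isometry $U$ from a subspace of $V$ into $\ell_2$, starting with the zero subspace.

On receiving $X$, extend $U$ so that its domain contains $a=4PX$. Extend it again so that its range contains $R(Ua)$, with $R$ as in Lemma 1.4. This adds at most two dimensions. Put $e=U^{-1}R(Ua)$, and let $T$ be $-e/4$ with every coordinate truncated to $[-1,1]$.

The function $T$ is odd, so $T\in K$. The Lipschitz estimate holds with the Lipschitz constant of $R$. Since $e$ is a unit vector of $V$, the mean of $e^4$ is at most $3$, so the mean of $e^2\mathbf 1_{\{|e|>4\}}$ is at most $3/16$. Therefore
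$$|X-T|\ge(X-T,e)\ge-\tfrac18+\tfrac14\big(1-\tfrac3{16}\big)>\tfrac1{16}.\qquad\square$$

**Theorem 2.2** *Let $1<p<2$, $d\ge2$, and $E=W_0^{1,p}(\Omega)$, where $\Omega\subset\mathbb R^d$ is nonempty, bounded and open. There are $c,\delta_0>0$, depending only on $p$ and $d$, with the following property. For every $0<\delta\le\delta_0$ and every scheme of any length $N$, there are a maximal monotone operator $A$ with a zero point in $B(0,1)$ and $\delta$-admissible answers such that*
$$\operatorname{dist}(0,Ay_n)\ge c\,\delta^{2/q},\qquad n=1,\dots,N.$$

**Proof** Fix a small $\eta$. We will obtain errors $\lesssim\eta$ and residuals $\gtrsim\eta^{2/q}$, so that it suffices to take for $\eta$ a small constant multiple of $\delta$.

Choose an integer $m$, and then $M=2^j$ with $j\ge2N(m+1)$, so large that
$$\epsilon:=2^{-m}+NM^{-1/2}$$
is as small as Steps 5 and 6 require. This choice depends only on $N,\eta,p,d$.

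Step 1. A finite dimensional family in $E$.

Take $M$ disjoint balls in $\Omega$. For a function $y$ on $B$, let $y^{[k]}$ be its translated and dilated copy on the $k$-th ball, multiplied by the constant for which $\int|\nabla y^{[k]}|^p=(M|B|)^{-1}\int_B|\nabla y|^p$. For $X\in[-1,1]^M$ and $f\in[-2,2]^M$, put
$$Y(X,f)=\sum_{k=1}^My_{X_k,f_k}^{[k]}\in E,\qquad H(X,f)=\frac{\|Y(X,f)\|^2}{2\eta^2}.$$
The mapping $Y$ is affine, injective and $C$-Lipschitz, and
$$\|Y(X,f)-Y(X',f)\|\lesssim(\eta^p|S|)^{1/p}\asymp\eta^{2/p}.\tag{2.5}$$
Let $\overline W=M^{-1}\sum_kW(X_k,f_k)$. Then $\|Y\|^p=\overline W\le1$, and
$$\nabla H=\frac{\overline W^{2/p-1}}{p\eta^2}\big(W_X(X_k,f_k),W_f(X_k,f_k)\big)_{k\le M}.\tag{2.6}$$
By Lemma 2.1, the coordinates of $\nabla H$ are bounded by a constant. Since $2/p>1$, the same lemma shows that $H$ is strongly convex with a constant modulus $c_0>0$.

Changing signs of coordinates of $f$ does not change $\|Y\|$. Lemma 2.1(iii) on each ball and Hölder's inequality over the balls therefore give
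$$\|JY(X,\sigma f)-JY(X,f)\|\lesssim\eta\qquad\text{for all }\sigma\in\{-1,1\}^M.\tag{2.7}$$

Step 2. The minimizing $f$ determines $X$.

Let $D=\{f\in[0,2]^M:|2-f|\le1\}$. For $X\in K$, let $f(X)$ be the minimizer of $H(X,\cdot)$ on $D$. We claim that, for some $\mu(X)\asymp1$,
$$|2-f(X)|=1,\qquad\nabla_fH(X,f(X))=\mu(X)(2-f(X)),\tag{2.8}$$
and that
$$|X-X'|\lesssim|f(X)-f(X')|\qquad(X,X'\in K).\tag{2.9}$$

Write Lemma 2.1(ii) as $c_1f\le\eta^{-2}W_f\le C_1f$. For $\nu\in[c_1,C_1]$, the equation
$$\eta^{-2}W_f(X_k,f_k)=\nu(2-f_k)\tag{2.10}$$
has a unique solution $f_k\in(0,2)$. It is continuous in $\nu$, and $f_k\asymp1\asymp2-f_k$. All $f_k$ are at most $1$ for $\nu=c_1$ and at least $1$ for $\nu=C_1$. Hence some $\nu$ gives $|2-f|=1$. By (2.6), this $f$ satisfies (2.8), which implies that it is the minimizer.

Now subtract equations (2.10) for $X$ and $X'$. Since $-W_{Xf}\asymp\eta^2$ in the relevant range,
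$$X_k-X_k'=-\alpha_k(\nu-\nu')+O(|f_k-f_k'|),\qquad\alpha_k\asymp1.$$
The left side has mean zero, so $|\nu-\nu'|\lesssim|f-f'|$. This proves (2.9).

Let $\Lambda$ be $L_0$ times the constant in (2.9). Fix constants $\kappa_1,\kappa_2>0$ such that
$$\kappa_2\le\inf_X\mu(X),\qquad\kappa_1\Lambda^2\le4\kappa_2,\qquad2\kappa_1L_0\le c_0.$$

Step 3. The answers.

Given the query $(x_n,r_n)$, define $b_n\in\mathbb R^M$ by
$$\eta^2(b_n,X)=\langle Jx_n,Y(X,0)-Y(0,0)\rangle.$$
Start with $X^0=0$. Let $T^i$ be the point assigned to $X^i$ by Lemma 2.2, and let $(X^{i+1},f(X^{i+1}))$ be the minimizer on $K\times D$ of
$$H(X,f)-(b_n,X)+\tfrac12r_n\kappa_1|X-T^i|^2.$$
Stop after obtaining $X^m$ and $T^m$. A single run of Lemma 2.2, with $I=N(m+1)$, serves all $N$ queries. By strong convexity,
$$|X^{i+1}-X^i|\le\frac{\kappa_1}{c_0}|T^i-T^{i-1}|\le\tfrac12|X^i-X^{i-1}|,$$
so $|T^m-T^{m-1}|\lesssim2^{-m}$. Put $X_n=X^m$, $f^n=f(X_n)$ and $\zeta_n=(X_n,f^n)$. The answer is
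$$u_n=Y(\zeta_n).$$
This determines all queries and answers. We now construct an operator consistent with them.

Step 4. The operator.

For all pairs $(X,T)$ used in Step 3, put $\Phi(f(X))=T$. By (2.9), $\Phi$ is well defined and $\Lambda$-Lipschitz. Kirszbraun's theorem [13], followed by the metric projection onto $K$, extends it to a $\Lambda$-Lipschitz mapping $\Phi:\mathbb R^M\to K$. Since $\kappa_1\Lambda^2\le4\kappa_2$, the mapping
$$G(X,f)=\big(\kappa_1(X-\Phi(f)),\ \kappa_2(f-2)\big)$$
is monotone. For every $\zeta\in K\times D$ we have
$$\big(\nabla H(\zeta_n)-(b_n,0)+r_nG(\zeta_n),\ \zeta-\zeta_n\big)\ge-C\epsilon|\zeta-\zeta_n|.\tag{2.11}$$
Indeed, the $X$-part is the optimality condition for $X^m$, with $T^{m-1}$ replaced by $T^m=\Phi(f^n)$. By (2.8), the $f$-part is $(\mu(X_n)-r_n\kappa_2)(2-f^n,f-f^n)\ge0$.

Consider the $N^2$ homogeneous linear equations
$$\big\langle Jx_n,\ Y(0,\tau(f^i-1))-Y(0,0)\big\rangle=0\qquad(1\le n,i\le N)$$
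for $\tau\in[-1,1]^M$. Choose an extreme point $\tau$ of the polytope of solutions. At most $N^2$ of its coordinates differ from $\pm1$; call them exceptional. Choose $\sigma\in\{-1,1\}^M$ equal to $\tau$ on all other coordinates. Define
$$Z=K\times\operatorname{conv}\{f^1,\dots,f^N\},\qquad\Theta(X,f)=Y(X,\sigma+\tau(f-1)).$$
By the choice of $\tau$,
$$\langle Jx_n,\Theta(X,f)\rangle-\eta^2(b_n,X)\quad\text{is constant on }Z.\tag{2.12}$$

Let $A$ consist of all pairs $(\Theta(\zeta),v)$ with $\zeta\in Z$, $v\in E^*$ and
$$\langle v,\Theta(\zeta')-\Theta(\zeta)\rangle\le\eta^2(G(\zeta),\zeta'-\zeta)\qquad\text{for all }\zeta'\in Z.\tag{2.13}$$
Adding two such inequalities shows that $A$ is monotone. For $x^*\in E^*$, each of the inclusions $x^*\in Jy+rAy$ and $0\in Ay$ is a variational inequality in $\zeta$ for a continuous mapping on the finite dimensional compact convex set $Z$. Both are solvable by Brouwer's theorem. Thus $A$ is maximal monotone and has a zero point in $\Theta(Z)\subset B(0,1)$.

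Step 5. The answers are admissible.

Let $y_n=Q^A_{r_n}x_n$ and $\widetilde H=\|\Theta\|^2/(2\eta^2)$. By (2.12) and (2.13), $y_n=\Theta(\zeta)$ for some $\zeta\in Z$ with
$$\big(\nabla\widetilde H(\zeta)-(b_n,0)+r_nG(\zeta),\ \zeta_n-\zeta\big)\ge0.$$
Since $W$ is even in $f$, the sums defining $H$ and $\widetilde H$ differ only in the exceptional coordinates. So (2.6) gives $|\nabla\widetilde H-\nabla H|\lesssim NM^{-1/2}$ on $Z$. Add the last displayed inequality to (2.11). Strong convexity of $H$ and monotonicity of $G$ give $|\zeta-\zeta_n|\lesssim\epsilon$, and hence
$$\|y_n-Y(X_n,\sigma f^n)\|\lesssim\epsilon.$$
For $\epsilon$ small enough, uniform continuity of $J$ yields $\|Jy_n-JY(X_n,\sigma f^n)\|\le\eta$. Together with (2.7), this gives $\|Jy_n-Ju_n\|\lesssim\eta$.

Step 6. All residuals are large.

Let $v\in Ay_n$, and let $(X,f)\in Z$ be a point with $\Theta(X,f)=y_n$ at which (2.13) holds. It can differ from the point $\zeta$ of Step 5 only in exceptional coordinates, so $|(X,f)-\zeta_n|\lesssim\epsilon$. Since $|X_n-\Phi(f^n)|\ge1/16$, we have $|X-\Phi(f)|\ge1/32$ for small $\epsilon$. Take $\zeta'=(\Phi(f),f)$ in (2.13), and use (2.5):
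$$\eta^2\kappa_1|X-\Phi(f)|^2\le\langle v,\Theta(X,f)-\Theta(\Phi(f),f)\rangle\lesssim\eta^{2/p}\|v\|.$$
Thus $\|v\|\gtrsim\eta^{2-2/p}=\eta^{2/q}$. □

**Remark 2.2** For $p<2$, the mapping $J^{-1}$ is Lipschitz. So the lower bound of Theorem 2.2 also holds when errors are measured by $\|u_n-y_n\|\le\delta$.

We turn to $p\ge2$. For $p>2$, Theorem 2.1 gives only $\delta^{q/2}$, which is far from optimal. In Lemma 2.3 and Theorem 2.3, $E$ is a closed subspace of $L^p(\Omega;\mathbb R^d)$ with $2\le p<\infty$, and constants depend only on $p$.

By the Cauchy–Schwarz and Hölder inequalities, the second derivative of $\frac12\|\cdot\|^2$ at $x\neq0$ in the direction $k$ lies between $\|x\|^{2-p}\int|x|^{p-2}|k|^2$ and $(p-1)\|k\|^2$. Consequently $J$ is Lipschitz, and
$$\begin{aligned}\langle Jx-Jy,x-y\rangle&\gtrsim(\|x\|+\|y\|)^{2-p}\int(|x|+|y|)^{p-2}|x-y|^2,\\ \langle Jx-Jy,x-y\rangle&\gtrsim\|Jx-Jy\|^2.\end{aligned}\tag{2.14}$$

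**Lemma 2.3** *Let $\|c\|=1$ and $x,y,x',y'\in B(c,1/10)$. Put $e=\langle Jx-Jy,x-y\rangle$. Then*
$$\big\langle(Jx-Jy)-(Jx'-Jy'),\ (x-y)-(x'-y')\big\rangle\ge-C\big(e+\|x-x'\|^p\big)^{1/q}\|x-x'\|.$$

**Proof** Put $\xi=x-y$, $h=x'-x$ and $k=y'-y-h$. The left side equals
$$\langle Jy'-J(y+h),k\rangle-\langle\Gamma,k\rangle,\qquad\Gamma=J(y+\xi+h)-J(y+\xi)-J(y+h)+Jy.$$
By (2.14), the first term is at least $c_2\int P$, where $P=(|y+h|+|k|)^{p-2}|k|^2$.

Let $m=|y|+|\xi|+|h|$ and $\alpha^2=\int m^{p-2}|\xi|^2$. By (2.14) and Young's inequality, $\alpha^2\lesssim e+\|h\|^p\lesssim1$. Represent $Jx$ by the function $\|x\|^{2-p}\psi(x)$, and estimate the differences of the two factors.

The differences of $\psi$ in the directions $\xi$ and $h$ are $O(m^{p-2}|\xi|)$ and $O(m^{p-2}|h|)$. Its mixed difference is $O(m^{p-3}|\xi||h|)$. This follows from smoothness where $|\xi|+|h|\le m/4$, and from the first differences elsewhere.

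For the scalar factor, the corresponding bounds are $O(\alpha)$, $O(\|h\|)$ and $O(\alpha\|h\|)$. They follow by differentiation, because $\int m^{p-1}|\xi|\lesssim\alpha$ and $\int m^{p-2}|\xi||h|\lesssim\alpha\|h\|$. The product rule for differences gives, pointwise,
$$|\Gamma|\lesssim m^{p-3}UV,\qquad U=|\xi|+\alpha m\lesssim m,\qquad V=|h|+\|h\|m\lesssim m.$$

Fix a large constant $\Lambda\ge1$, and distinguish three cases.

- If $|k|\le\Lambda U$, then $|\Gamma||k|\lesssim\Lambda m^{p-3}U^2V$.
- If $|k|>\Lambda U$ and $|h|\le m/4$, then $m\le2(|y+h|+|k|)$, so $|\Gamma||k|\le C\Lambda^{-1}m^{p-2}|k|^2\le c_2P$.
- If $|h|>m/4$, then $|\Gamma||k|\le C|h|^{p-1}|k|\le c_2P+C'|h|^p$.

The left side of the asserted inequality is therefore at least $-C\int(m^{p-3}U^2V+|h|^p)$. Finally,
$$(m^{p-3}U^2)^q=m^{p-2}U^2(U/m)^{2q-2}\lesssim m^{p-2}U^2.$$
Since $\int m^{p-2}U^2\lesssim\alpha^2$ and $\|V\|_p\lesssim\|h\|$, Hölder's inequality gives $\int m^{p-3}U^2V\lesssim\alpha^{2/q}\|h\|$. □

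**Theorem 2.3** *Let $E$ be a closed subspace of $L^p(\Omega;\mathbb R^d)$, $2\le p<\infty$. There is $C=C(p)$ such that, for every sufficiently small $\delta>0$, some scheme with $r_n=1$ and finite length $N$ guarantees*
$$\|Jx_N-Jy_N\|\le\delta\,(\log(1/\delta))^{C}.$$

**Proof** Put $L=\lceil\log_2(1/\delta)\rceil$, $\gamma=28L\delta$ and $\kappa=3L\gamma$. Write $a\prec b$ if $a\le L^Cb$ for a constant $C$. For $x\in E$, put
$$y=Q_1^Ax,\qquad F(x)=Jx-Jy\in Ay,\qquad e(x)=\langle F(x),x-y\rangle.$$
A query at $x$ gives $g=Jx-Ju$ with $\|g-F(x)\|\le\delta$. Let $n_c(x)$ be a subgradient of $\|\cdot-c\|$ at $x$.

The scheme consists of runs of Lemma 1.5, and $\mathbb E$ denotes the average over a run. Lemma 1.1 gives $\|y\|\le\|x\|+2$. Hence the lengths of all the runs below are bounded independently of $A$ and of the answers. The last query may be repeated to obtain a fixed length.

Step 1. A comparison inequality.

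Let $v^*\in Ay^*$ with $\|v^*\|\le\kappa$. By (2.14), $e(x)\gtrsim\min\{\|x-y\|^2,\|x\|^{2-p}\|x-y\|^p\}$. Monotonicity and Young's inequality give
$$\langle F(x)-v^*,x-y^*\rangle\ge e(x)-\kappa\|x-y\|\ge\tfrac12e(x)-\tau(\|x\|),\tag{2.15}$$
where $\tau(\rho)=C_0(\kappa^2+\kappa^q\rho^{2-q})$ and $C_0\ge1$.

Step 2. One can compute $c$, with $\|c\|\le12L$, such that some $v^*\in Ay^*$ satisfies
$$\|v^*\|\le\kappa,\qquad\|y^*-c\|\prec\delta+\delta^{q-1}\|c\|^{2-q}.\tag{2.16}$$

Put $\rho_j=2^{-j}$ and $c_0=0$. Suppose inductively that some $v^*\in Ay^*$ satisfies $\|v^*\|\le3j\gamma$ and $\|y^*-c_j\|\le\rho_j$. If $\tau(\|c_j\|+6L\rho_j)>\delta\rho_j$, stop and put $c=c_j$. This happens for $j=L$ at the latest. The stopping inequality implies (2.16), because $2-q<1$.

Otherwise run Lemma 1.5 on $D=B(c_j,6L\rho_j)$, with accuracy $\delta\rho_j$ and vectors $w=g+(3j+2)\gamma n_{c_j}(x)$. Put $c_{j+1}=\mathbb Ex$. By Lemma 1.2, there are $y'\in D$, $v'\in Ay'$ and $\nu\in N_D(y')$ with
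$$v'+(3j+2)\gamma n'+\gamma n''+\nu=0,$$
where $n'$ and $n''$ are subgradients of $\|\cdot-c_j\|$ and $\|\cdot-c_{j+1}\|$ at $y'$. Pairing with $y'-y^*$ gives
$$(3j+2)(\|y'-c_j\|-\rho_j)\le(3j+1)(\|y'-c_j\|+\rho_j).$$
Thus $\|y'-c_j\|\le(6j+3)\rho_j<6L\rho_j$. It follows that $\nu=0$ and $\|v'\|\le3(j+1)\gamma\le\kappa$.

Test the run with $a=y'$, and use (2.15) for $(y',v')$:
$$\begin{aligned}\delta\rho_j&\ge\langle v'+(3j+2)\gamma n',c_{j+1}-y'\rangle-(12L+1)\delta\rho_j\\&=\gamma\|y'-c_{j+1}\|-(12L+1)\delta\rho_j.\end{aligned}$$
So $\|y'-c_{j+1}\|\le\rho_{j+1}$, and the induction continues. Also $\|c\|\le\sum_j6L\rho_j\le12L$.

Step 3. Reduction to a small ball about a unit vector.

If $\|c\|\ge\delta$, put $\ell=L^{C_1}(\delta/\|c\|)^{q-1}$. By (2.16), we can fix $C_1$ so that $\|y^*-c\|\le\ell\|c\|/16$ and $\kappa\le\ell^{p-1}\|c\|$.

If $\|c\|<\delta$ or $\ell>1/L$, then $\|c\|\prec\delta$ and $\|y^*-c\|\prec\delta$. In this case (2.14) and (2.15) give $\|F(c)\|^2\prec\delta\|F(c)\|+\delta^2$. Thus $\|F(c)\|\prec\delta$, and we finish with a query at $c$.

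Otherwise divide all vectors by $\|c\|$. Since $J$ is homogeneous, this amounts to replacing $A$ by $\|c\|^{-1}A(\|c\|\,\cdot)$ and the error level by $\delta'=\delta/\|c\|\ge\delta^2$. We keep the same $L$. Now
$$\|c\|=1,\qquad\ell\le1/L,\qquad\|y^*-c\|\le\ell/16,\qquad\delta'\le\kappa\le\ell^{p-1}\prec\delta'.$$
For $x\in D:=B(c,\ell)$, inequality (2.15) gives
$$\langle F(x),x-y^*\rangle\ge\tfrac12e(x)-C\ell^p.\tag{2.17}$$
With (2.14), this implies $e(x)\lesssim\ell^2$, $\|F(x)\|\lesssim\ell$ and $\|x-y\|\lesssim\ell^{2/p}$. For small $\delta$, Lemma 2.3 therefore applies to any $x,x'\in D$ and their resolvent values, in either order. Adding the monotonicity inequality of $A$ and the errors, we obtain
$$\langle g-g',x-x'\rangle\ge-\min\{\sigma(x),\sigma(x')\}\|x-x'\|,\qquad\sigma(x)=C(e(x)+\ell^p)^{1/q}.\tag{2.18}$$

Step 4. Concentration of the queries.

Put $m=4L$, $\mu=L^p\ell^{p-1}$, $\epsilon=2^{-m}\mu\ell/100$ and $\bar x_0=c$. For $i=1,\dots,m$, run Lemma 1.5 on $D$ with accuracy $\epsilon$ and vectors
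$$w=g+\mu\sum_{j<i}n_{\bar x_j}(x).$$
For run $i$, put $\bar x_i=\mathbb Ex$ and $a_i=\mathbb E\|x-\bar x_{i-1}\|$. Then $\|\bar x_i-\bar x_{i-1}\|\le a_i$ and $\mathbb E\|x-\bar x_i\|\le2a_i$.

Testing any run with $y^*$ and using (2.17) gives $\mathbb Ee(x)\lesssim m\mu\ell$. By Jensen's inequality, for small $\delta$,
$$\mathbb E\sigma(x)\le C(m\mu\ell)^{1/q}\le C'L^{-1/p}\mu\le\mu/10.$$
For the first run, the same test gives $\mu(a_1-\ell/16)\le C\ell^p+\epsilon$. Hence $a_1\le\ell/8$.

For $i\ge2$, average independently over $(x,w)$ from run $i$ and $(x',w')$ from run $i-1$. On the one hand,
$$\mathbb E\langle w-w',x-x'\rangle=\mathbb E\langle w,x-\bar x_{i-1}\rangle+\mathbb E\langle w',x'-\bar x_i\rangle\le2\epsilon.$$
On the other hand, the subgradients common to both runs contribute a nonnegative amount, and the new subgradient contributes $\mu a_i$. In (2.18) we have
$$\min\{\sigma(x),\sigma(x')\}\|x-x'\|\le\sigma(x')\|x-\bar x_{i-1}\|+\sigma(x)\|x'-\bar x_{i-1}\|.$$
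By independence,
$$\mu a_i\le\frac\mu{10}(a_i+2a_{i-1})+2\epsilon.$$
Induction gives $a_i\le2^{-i-2}\ell$ for $i\le m$. In particular, $B(\bar x_m,\ell/2)\subset D$.

Step 5. The last query.

Test run $m$ with all points of $B(\bar x_m,\ell/2)$. Since $\|w\|\lesssim1+m\mu$, we get
$$\tfrac12\ell\,\|\mathbb Ew\|\le\epsilon-\mathbb E\langle w,x-\bar x_m\rangle\lesssim2^{-m}\ell(1+m\mu).$$
For $x,x'\in D$, monotonicity and (2.14) give
$$\|Jy-Jy'\|^2\lesssim\langle Jx-Jx',y-y'\rangle\lesssim\|x-x'\|,$$
so $\|F(x)-F(x')\|\lesssim\|x-x'\|^{1/2}$. As $2^{-m/2}\le\delta^2\le\delta'$, we conclude that
$$\|F(\bar x_m)\|\lesssim2^{-m/2}+\delta'+m\mu\prec\delta'.$$
Make the last query at $\bar x_m$ and undo the scaling. □

Combining the three theorems, we obtain the result announced in Section 1.

**Theorem 2.4** *Let $E=W_0^{1,p}(\Omega)$, where $\Omega\subset\mathbb R^d$ is nonempty, bounded and open, and $d\ge2$. There are $c,C>0$ such that the following hold for all sufficiently small $\delta>0$.*

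(i) *If $1<p<2$, then*
$$c\,\delta^{2(p-1)/p}\le\varepsilon_E(\delta)\le C\,\delta^{2(p-1)/p},$$
*and scheme (2.1) attains the upper bound in $O(\delta^{-2(p-1)/p})$ steps.*

(ii) *If $2\le p<\infty$, then*
$$\delta/4\le\varepsilon_E(\delta)\le\delta\,(\log(1/\delta))^C.$$

**Proof** For (i), use Theorem 2.2, and Theorem 2.1 with $s=2$, $t=q$ and $\delta^{2/q}\le2^{-m}<2\delta^{2/q}$. The upper bound in (ii) is Theorem 2.3.

For the lower bound in (ii), let $P$ be the radial retraction of $E^*$ onto its unit ball, which is $2$-Lipschitz. Answer each query by $Ju_n=P(Jx_n)$. Afterwards, choose a unit vector $e^*$ at distance $1$ from the span of $Jx_1,\dots,Jx_N$, and put
$$A=\tfrac12\delta e^*+N_{B(0,1)}.$$
This operator has a zero point in $B(0,1)$, and $Jy_n=P(Jx_n-\frac12r_n\delta e^*)$. So the answers are $\delta$-admissible.

Every $v\in Ay_n$ has the form $\frac12\delta e^*+\mu Jy_n$, where $\mu\ge0$, and $\mu=0$ unless $\|y_n\|=1$. If $\mu\ge\delta$, then $\|v\|\ge\delta/2$. If $\mu<\delta\le1/2$, the distance from $v$ to the span is at least $\frac12\delta(1-\mu)\ge\delta/4$. □

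**Remark 2.3** Suppose that a zero point lies in $B(0,\rho)$ and that parameters $r_n\le\bar r$ are allowed. By homogeneity, the best guaranteed residual is then $(\rho/\bar r)\,\varepsilon_E(\delta/\rho)$. Thus the exponents in Theorem 2.4 do not depend on the normalizations in Definition 1.2.

**Remark 2.4** Theorem 2.2 concerns the worst case over all maximal monotone operators. The operator constructed there depends on the scheme, its length and $\delta$, and it is not a differential operator. We do not treat randomized schemes, and we do not determine $\varepsilon_E$ for $p<2$ when $E=L^p$ or $d=1$. The logarithmic factor in Theorem 2.3 is not claimed to be necessary.
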